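\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathrsfs}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\B{\mathbb{B}}
\newcommand\sA{\mathscr{A}}
\newcommand\sL{\mathscr{L}}
\newcommand\ul{\underline}
\newcommand\sg{\geq_{\Sigma}}
\DeclareMathOperator\QM{QM}
\DeclareMathOperator\THB{TH}
\DeclareMathOperator\Tr{Tr}
\DeclareMathOperator\interior{int}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title{Every Closed Projection of a Spectrahedron is a Theta Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
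We determine which convex sets occur as Lasserre relaxations and as theta bodies. In dimension at least two, every closed projection of a spectrahedron occurs, for a single polynomial in the original variables. The level needed is polynomial in the size of a semidefinite lift. Whole hierarchies can be prescribed as well: every finite descending chain of such sets that ends with the unit ball is, up to a shift, the hierarchy of one inequality defining the ball. The same chains appear as consecutive theta bodies of smooth convex hypersurfaces and of finite sets of points. The main tool is a substitution that removes auxiliary variables without changing which polynomials of bounded degree are sums of squares. We finally show that a lowest relaxation with a corner forces degeneracy at infinity.
\end{abstract}

\maketitle

\section{Introduction}
The \textit{Lasserre relaxations} \cite{La} of a semialgebraic set and the \textit{theta bodies} \cite{GPT} of an ideal are the standard semidefinite approximations of a convex hull. They form descending sequences of closed projections of spectrahedra. Most work on them asks when the sequence reaches the convex hull. Sufficient conditions are due to Helton and Nie \cite{HN} and Kriel and Schweighofer \cite{KS}, and for curves to Scheiderer \cite{S1}. Obstructions were found by Netzer, Plaumann and Schweighofer \cite{NPS}, Gouveia and Netzer \cite{GN} and Omar and Osserman \cite{OO}. It is also known that the level of convergence can depend strongly on the chosen inequalities, see for example Henrion and Safey El Din \cite{HS}.

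Much less is known about the members of the sequence themselves. The first theta body of an ideal is an intersection of convex quadrics \cite[Section 5]{GPT}. For higher levels it was asked in \cite{NPS} whether all faces of a Lasserre relaxation are exposed. Gouveia and Netzer \cite[Section 4]{GN} gave counterexamples, both for Lasserre relaxations and for theta bodies. Their examples suggest a broader question, which we have not found in the literature. \textit{Is there any restriction at all on the shape of a relaxation, or on the way in which consecutive relaxations shrink?}

The closest results characterize projections of spectrahedra by enlarging the notion of a relaxation. Theorem 5.4 of \cite{GN} admits quadratic modules that are not finitely generated. Scheiderer \cite[Theorem 3.4]{S2} admits sums of squares from an arbitrary finite dimensional space of functions on an auxiliary variety over $\R^n$. In both results the generalized relaxation is exact. We give up exactness and keep the original construction: finitely many polynomials on $\R^n$, truncated by total degree. It turns out that for $n\geq2$ there is then no restriction beyond the obvious ones.

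The paper is organized as follows. In Section \ref{subst} we show that auxiliary variables can be replaced by polynomials in $X_1,X_2$, in such a way that no new sums of squares of bounded degree arise.

In Section \ref{main} we answer the question. Every closed projection of a spectrahedron is the lowest Lasserre relaxation, and the lowest nontrivial theta body, of one polynomial (Theorem \ref{single}). In fixed dimension, the least level at which a set is a theta body is polynomially equivalent to its semidefinite extension complexity (Corollary \ref{complexity}). Any finite descending chain of these sets with nonempty interior occurs at consecutive levels of one hierarchy (Theorem \ref{chain}). This holds for a description of a ball, for a smooth convex hypersurface, and for a finite set of points. The statement is in the spirit of the theorem of Greenbaum, Pt\'ak and Strako\v{s} \cite{GPS} on convergence curves of GMRES.

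In Section \ref{obs} we describe two limits of these results. They fail in dimension one, and a nondegenerate leading form forces the lowest relaxation to have a smooth boundary.

\section{Notation}\label{not}
Let $X=(X_1,\ldots,X_n)$. Except in Section \ref{obs} we assume $n\geq 2$. We write $\R[X]_d$ for the polynomials of degree at most $d$, and $\B$ for the closed unit ball in $\R^n$. The notation $f\sg g$ means that $f-g$ is a sum of squares of polynomials. This relation is preserved by substitutions and by multiplication with sums of squares. Recall that nonnegative quadratic polynomials are sums of squares. Recall also that a univariate polynomial $u$ which is nonnegative on $[0,\infty)$ has the form $\sigma_0(t)+t\sigma_1(t)$ with sums of squares $\sigma_i$. So $u(\tau)\sg0$ whenever $\tau\sg 0$.

For $\ul p=(p_1,\ldots,p_s)$ and $d\geq1$, the set $\QM(\ul p)_d$ consists of all $\sigma_0+\sum_i\sigma_ip_i$ with sums of squares $\sigma_i\in\R[X]_{2d}$. For an ideal $I$, the set $\Sigma(d,I)$ consists of all $\sigma+g$ with a sum of squares $\sigma\in\R[X]_{2d}$ and $g\in I$. As in \cite{GN}, the Lasserre relaxation and the theta body of level $d$ are
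\begin{align*}
\sL(\ul p)_d&=\{x\in\R^n\mid \ell(x)\geq0\text{ for all }\ell\in\QM(\ul p)_d\cap\R[X]_1\},\\
\THB(I)_d&=\{x\in\R^n\mid \ell(x)\geq0\text{ for all }\ell\in\Sigma(d,I)\cap\R[X]_1\}.
\end{align*}
Both are closed projections of spectrahedra \cite[Section 3.2]{GN}. For a single polynomial we write $\THB(p)_d$ instead of $\THB(\langle p\rangle)_d$, and we have $\THB(p)_d\subseteq\sL(p)_d$. If $\sigma_0+\sigma_1p$ is affine linear and $\deg\sigma_0\leq 2d$, then $\deg(\sigma_1p)\leq2d$. So the other common way of truncating gives the same sets $\sL(p)_d$. For $2d<\deg p$ both relaxations equal $\R^n$.

A set $K\subseteq\R^n$ has a \textit{lift of size $k$} if it is an affine image of a spectrahedron defined by a $k\times k$ linear matrix polynomial. The least such $k$ is its \textit{semidefinite extension complexity}. We put $K^\circ=\{\ell\in\R[X]_1\mid\ell\geq0\text{ on }K\}$.

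Assume that $K$ has a lift of size $k$ and $0\in\interior(K)$. We may restrict the spectrahedron to its affine hull and remove the common kernel of the matrices. This makes the matrix polynomial strictly feasible \cite[Corollary 5]{RG}, and $\interior(K)$ is then the image of the set where it is positive definite. After a change of coordinates and a congruence we obtain
$$\sA(X,Y)=I+X_1B_1+\cdots+X_nB_n+Y_1C_1+\cdots+Y_mC_m$$
of size at most $k$, with $K=\{x\mid\exists y\ \sA(x,y)\succeq0\}$. We may take the $C_j$ linearly independent, so $m\leq k^2$. By semidefinite duality (\cite[Section 4.1.1]{Ne}, see \cite[Proposition 3.1]{GN}), $K^\circ$ consists precisely of the polynomials
\begin{equation}\label{dual}
\ell=\Tr(\Gamma\sA(X,Y))+c,\qquad\Gamma\succeq0,\quad c\geq0,\quad\Tr(\Gamma C_j)=0\text{ for all }j.
\end{equation}
Note that $\Tr\Gamma\leq\ell(0)$ here.

\section{Removing auxiliary variables}\label{subst}
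Let $Z=(Z_1,\ldots,Z_M)$ be additional variables. Substituting polynomials in $X$ for the $Z_j$ takes sums of squares to sums of squares. In this section we construct substitutions for which the converse holds in bounded degree.

\subsection{One Variable}
We use the familiar fact that leading terms of squares do not cancel, as in the stability results of Powers and Scheiderer \cite{PS}. Curves of high degree were used to control sums of squares in two variables by Choi, Dai, Lam and Reznick \cite{CDLR}. Degree functions of the kind that is implicit in the next proof appear in Mondal and Netzer \cite{MN}.

\begin{Lemma}\label{one}
Let $R$ be a polynomial ring over $\R$, let $Z$ be a single variable, and let $G\in R[X_1,X_2,Z]$ have degree less than $a$ in $(X_1,X_2)$. If $G(X_1,X_2,X_2^a-X_1^{a+1})$ is a sum of squares, then so is $G$.
\end{Lemma}
\begin{proof}
Write $G(X_1,X_2,X_2^a-X_1^{a+1})=\sum_\mu g_\mu^2$. The polynomial $\varrho=X_2^a-X_1^{a+1}-Z$ is monic in $X_2$. Let $G_\mu$ be the remainder of $g_\mu$ on division by $\varrho$, so $G_\mu$ has degree less than $a$ in $X_2$. Since $\varrho$ generates the kernel of the substitution, we have
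$$\sum_\mu G_\mu^2=G-H\varrho$$
for some polynomial $H$. Suppose $H\neq0$.

Give $X_1$ the weight $a$, give $X_2$ the weight $a+1$, and give all other variables the weight $0$. Then $G$ has weight less than $a(a+1)$. So the part of highest weight on the right is a nonzero multiple of $X_2^a-X_1^{a+1}$, and it vanishes for $X_1=X_2=1$.

On the other hand, the monomials $X_1^iX_2^j$ with $j<a$ have pairwise different weights. Let $m$ be the heaviest one that occurs in some $G_\mu$, and let $c_\mu\in R[Z]$ be its coefficient in $G_\mu$. The part of highest weight on the left is $m^2\sum_\mu c_\mu^2$, which does not vanish for $X_1=X_2=1$. This contradiction shows $H=0$.
\end{proof}

\subsection{Many Variables}
Applying Lemma \ref{one} repeatedly removes any number of variables, but the degrees grow exponentially with that number. To avoid this, we first pass to a bounded number of variables by means of reciprocals of linear forms.

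Call linear forms $\lambda_1,\ldots,\lambda_M\in\R[S_1,\ldots,S_N]$ \textit{$e$-general} if every subfamily with at most $e$ members is linearly independent. Let $\Omega\subseteq\R^N$ be the set where none of them vanishes, and put
$$\omega(s)=\min\{1,|\lambda_1(s)|,\ldots,|\lambda_M(s)|\},\qquad 1/\lambda=(1/\lambda_1,\ldots,1/\lambda_M).$$
Part (i) of the next lemma also follows from the description of all relations among the $1/\lambda_j$ by Proudfoot and Speyer \cite{PrS}.

\begin{Lemma}\label{arr}
Let $\lambda_1,\ldots,\lambda_M$ be $(D+1)$-general.
\begin{itemize}
\item[(i)] If $Q\in\R[Z]_D$ and $Q(1/\lambda)=0$, then $Q=0$.
\item[(ii)] Let $J\subseteq\{1,\ldots,M\}$ and $g\in\R[S][1/\lambda_j\mid j\in J]$. If $\omega^Dg$ is bounded on $\Omega$, then $g=Q(1/\lambda)$ for some $Q\in\R[Z_j\mid j\in J]$ of degree at most $D$.
\end{itemize}
\end{Lemma}
\begin{proof}
We use induction on $D$. For $D\geq1$, the restrictions of the $\lambda_l$ with $l\neq j$ to the hyperplane $H_j=\{\lambda_j=0\}$ are $D$-general.

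(i) This is clear for constant $Q$. Otherwise some $Z_j$ occurs in $Q$, with highest power $e\geq1$ and corresponding coefficient $Q'\neq0$ of degree at most $D-e$. Multiply the relation by $\lambda_j^e$ and restrict it to $H_j$. This shows that $Q'$ vanishes on the reciprocals of the restricted forms, contradicting the induction hypothesis.

(ii) First let $g$ be a polynomial. For $s\in\Omega$, the polynomial $t\mapsto g(ts)$ is bounded as $t\to\infty$. So $g(s)=g(0)$, and $g$ is constant. This settles the case $J=\emptyset$. It also settles the case $D=0$, since a bounded function has no pole along a real hyperplane.

Now let $D\geq1$ and use a second induction, on $|J|$. Pick $j\in J$. If $g$ has no pole along $H_j$, we can remove $j$ from $J$. Otherwise write $g=u/(\lambda_j^ew)$, where $e\geq1$, the polynomial $u$ is not divisible by $\lambda_j$, and $w$ is a product of powers of the $\lambda_l$ with $l\in J\setminus\{j\}$. Approaching a general point of $H_j$ shows $e\leq D$. Let $\bar g$ be the restriction of $u/w$ to $H_j$, and let $\bar\omega$ be the analogue of $\omega$ for the restricted forms. We claim that $\bar\omega^{D-e}\bar g$ is bounded.

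Fix $v\in\R^N$ with $\lambda_j(v)\neq0$ and $|\lambda_l(v)|\leq\frac12$ for all $l$. For $s\in H_j$ with $\bar\omega(s)>0$ put $s_t=s+t\bar\omega(s)v$. For $t\in[\frac12,1]$ we have
$$\tfrac12|\lambda_l(s)|\leq|\lambda_l(s_t)|\leq\tfrac32|\lambda_l(s)|\quad(l\neq j),\qquad|\lambda_j(s_t)|=t\,\bar\omega(s)|\lambda_j(v)|.$$
So $\omega(s_t)$ is at least a fixed positive multiple of $\bar\omega(s)$, and the hypothesis on $g$ gives
$$|u(s_t)|\leq C\,\bar\omega(s)^{e-D}|w(s)|\qquad\text{for }t\in[\tfrac12,1],$$
with $C$ independent of $s$. Now $u(s_t)$ is a polynomial in $t$ of degree at most $\deg u$. By Lagrange interpolation, the same estimate holds at $t=0$ with another constant independent of $s$. This proves the claim.

By induction on $D$, the function $\bar g$ is the restriction of $Q'(1/\lambda)$ for some $Q'$ of degree at most $D-e$ in the $Z_l$ with $l\in J\setminus\{j\}$. Then $g-\lambda_j^{-e}Q'(1/\lambda)$ still satisfies the hypothesis, and its pole order along $H_j$ is less than $e$. After at most $e$ such steps we can remove $j$ from $J$.
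\end{proof}

We can now prove the main result of this section.

\begin{Thm}\label{kron}
For $D,M\geq1$ there are $\varphi_1,\ldots,\varphi_M\in\R[X_1,X_2]$, of degree at most $(6DM)^{2D+3}$, such that for every $G\in\R[X,Z]_{2D}$
$$G(X,\varphi)\sg0\quad\Longleftrightarrow\quad G\sg0.$$
\end{Thm}
\begin{proof}
Take new variables $S_0,\ldots,S_{2D},T$. The forms $\lambda_j=\sum_{i=0}^{2D}j^iS_i$ for $j=1,\ldots,M$ are $(2D+1)$-general, by Vandermonde's determinant. Put $\psi_j=T\prod_{l\neq j}\lambda_l$.

Assume that $G(X,\psi)$ is a sum of squares. Setting $T=1/\prod_l\lambda_l$ gives $G(X,1/\lambda)=\sum_\mu g_\mu^2$ with $g_\mu\in\R[X,S,1/\lambda]$. For fixed $x\in\R^n$ the function $\omega^{2D}G(x,1/\lambda)$ is bounded on $\Omega$, and hence so is each $\omega^Dg_\mu(x,\cdot)$. By Lemma \ref{arr} (ii) and interpolation in $x$, we have $g_\mu=G_\mu(X,1/\lambda)$ with polynomials $G_\mu$ of degree at most $D$ in $Z$. Lemma \ref{arr} (i), applied with $2D$, now yields $G=\sum_\mu G_\mu^2$.

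The polynomial $G(X,\psi)$ has degree at most $\Delta=2DM$. We remove its $2D+2$ auxiliary variables one at a time by Lemma \ref{one}, using $a_s=(3\Delta)^s$ in step $s$. This is allowed. Indeed, the degree in the auxiliary variables never exceeds $\Delta$. So if the degree in $(X_1,X_2)$ is less than $a_s$ before step $s$, then afterwards it is less than $a_s+\Delta(a_s+1)\leq a_{s+1}$. Let $\varphi_j$ be the image of $\psi_j$ under these substitutions. Its degree is at most $M(a_{2D+2}+1)\leq(3\Delta)^{2D+3}$.
\end{proof}

\section{Prescribing the relaxations}\label{main}
In view of Theorem \ref{kron}, we may use auxiliary variables freely when we design a polynomial with given relaxations.

\subsection{Single Sets}
Hanselka's proof of \cite[Proposition 3.2]{S2} passes to the variety on which $\sA$ is the square of a matrix. The following lemma adapts this idea to a polynomial ring. We take an approximate square root, improve it by one Newton step, and dominate the error by a sum of squares.

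\begin{Lemma}\label{pen}
Let $K\subseteq\R^n$ have a lift of size $k$, and let $0\in\interior(K)$. Then there is a nonconstant sum of squares $\Phi\in\R[X,Z]_{14}$, with at most $2k^2$ auxiliary variables, such that:
\begin{itemize}
\item[(i)] $\ell+\ell(0)\Phi\sg0$ for all $\ell\in K^\circ$.
\item[(ii)] For every $x\in\interior(K)$ there is some $z$ with $\Phi(x,z)=0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $\sA=\sA(X,Y)$ be as in Section \ref{not}. Let $P$ be a square matrix of new variables, of the same size, and let $Z=(Y,P)$. Put
$$E=I-\sA PP^t,\qquad N=(I+\tfrac12E)\sA P,\qquad H=\tfrac14(3E+E^2)\sA.$$
We have $\sA PP^t\sA=(I-E)\sA$ and $\sA E^t=E\sA$. Therefore
$$NN^t=(I+\tfrac12E)^2(I-E)\sA=\sA-EH.$$
Let $\Phi$ be the sum of the squares of all entries of $E$ and $H$. For a real unit vector $v$ we have $\Phi\sg|E^tv|^2+|Hv|^2$, as one sees by extending $v$ to an orthonormal basis. Hence
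$$v^t\sA v+\Phi\ \sg\ |N^tv|^2+(E^tv)\cdot(Hv)+|E^tv|^2+|Hv|^2\ \sg\ 0.$$
Diagonalizing $\Gamma\succeq0$ gives $\Tr(\Gamma\sA)+\Tr(\Gamma)\Phi\sg0$, and (i) follows from \eqref{dual}. For (ii) choose $y$ with $\sA(x,y)\succ0$ and evaluate $P$ at $\sA(x,y)^{-1/2}$. Then $E$ and $H$ vanish.
\end{proof}

\begin{Thm}\label{single}
For $n\geq2$ and $K\subseteq\R^n$ the following are equivalent:
\begin{itemize}
\item[(i)] $K$ is closed and the projection of a spectrahedron.
\item[(ii)] $K=\sL(\ul p)_d$ for some tuple $\ul p$ and some $d$.
\item[(iii)] $K=\THB(I)_d$ for some ideal $I$ and some $d$.
\item[(iv)] $K=\sL(p)_d=\THB(p)_d$ for some $d$ and some $p\in\R[X]$ of degree $2d$.
\end{itemize}
If $K$ has a lift of size $k$, then (iv) holds with $d\leq(k+n)^c$, for an absolute constant $c$.
\end{Thm}
\begin{proof}
Only (i)$\Rightarrow$(iv) needs a proof. For $K=\emptyset$ take $p=-1-X_1^2$. Otherwise we may assume, after an affine change of coordinates, that $K$ has affine hull $\R^t\times\{0\}$ and contains $0$ in its relative interior. Let $\Phi$ be the polynomial from Lemma \ref{pen} for $K'=K+(\{0\}\times\R^{n-t})$, and put
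$$F=\Phi+X_{t+1}^2+\cdots+X_n^2,\qquad f=F(X,\varphi),\qquad p=-f,$$
where $\varphi$ comes from Theorem \ref{kron} with $D=7$. The polynomial $f$ is a sum of squares. If it were a constant $b$, then both $F-b$ and $b-F$ would be sums of squares, which is impossible. So $f$ has even degree $2d>0$, and the bound on $d$ follows from Theorem \ref{kron}.

The set $\QM(p)_d$ contains $(K')^\circ$, by Lemma \ref{pen} (i). For $j>t$ and $\epsilon>0$ it also contains $\epsilon\pm X_j$, since $\epsilon\pm X_j+F/(4\epsilon)\sg0$. Thus $\sL(p)_d\subseteq K$.

Conversely let $\ell\in\Sigma(d,\langle p\rangle)\cap\R[X]_1$. Then $\ell+bf\sg0$ for some $b\in\R$, and so $\ell+bF\sg0$ by Theorem \ref{kron}. By Lemma \ref{pen} (ii), $F$ has a zero above every point of the relative interior of $K$. Hence $\ell\in K^\circ$, and $K\subseteq\THB(p)_d\subseteq\sL(p)_d$.
\end{proof}

Every convex semialgebraic subset of the plane is the projection of a spectrahedron, by Scheiderer \cite{S1}. This gives a purely geometric answer for $n=2$.

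\begin{Cor}
A subset of $\R^2$ is a theta body, or equivalently a Lasserre relaxation, if and only if it is closed, convex and semialgebraic.
\end{Cor}

\subsection{Chains of Sets}
The polynomial $p$ constructed so far is nowhere positive. We now want $p\geq0$ to define a convex body, and we want to control several levels at once. Throughout this subsection
$$K_0\supseteq K_1\supseteq\cdots\supseteq K_r=\B$$
are closed subsets of $\R^n$ with lifts of size $k$. We put $\rho=1+|X|^2$ and $q=1-|X|^2$.

\begin{Def}
A polynomial $F\in\R[X,Z]$ \textit{encodes} the chain if the following holds for all $i=0,\ldots,r$ and $\ell\in\R[X]_1$:
\begin{itemize}
\item[(E1)] If $\ell\in K_i^\circ$, then $\ell+hF\sg0$ for some sum of squares $h\in\R[X]_{2i}$.
\item[(E2)] If $\ell+hF\sg0$ for some $h\in\R[X]_{2i}$, then $\ell\in K_i^\circ$.
\end{itemize}
\end{Def}

\begin{Lemma}\label{enc}
If $f\in\R[X]$ encodes the chain, then $f>0$ outside $\B$. Its degree is an even number $2d>0$, and
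$$\sL(-f)_{d+i}=\THB(f)_{d+i}=K_i\qquad\text{for }i=0,\ldots,r.$$
\end{Lemma}
\begin{proof}
For $x\notin\B$ choose $\ell\in\B^\circ$ with $\ell(x)<0$. Then (E1) shows $f(x)>0$. So the degree of $f$ is even, and (E1) also shows that $f$ is not constant. Comparing degrees, (E1) and (E2) give
$$K_i^\circ\subseteq\QM(-f)_{d+i}\cap\R[X]_1\subseteq\Sigma(d+i,\langle f\rangle)\cap\R[X]_1\subseteq K_i^\circ.\qedhere$$
\end{proof}

To pass from one set to the next, we need a summand that is of no use as long as the multiplier $h$ has small degree, and that dominates all linear polynomials afterwards. Put $X_0=1$, take new variables $U_0,V_0,\ldots,U_n,V_n$, and define
$$\Psi_j=\sum_{\nu=0}^n\Big(U_\nu^2+V_\nu^2+\big(X_\nu-X_1^{2j+1}U_\nu V_\nu\big)^2\Big).$$
The second part of the next lemma is a comparison of coefficients, as in the usual proof that Motzkin's polynomial is not a sum of squares.

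\begin{Lemma}\label{fuse}
\begin{itemize}
\item[(i)] $\rho^{j+1}\Psi_j\sg\rho$.
\item[(ii)] Let $h\in\R[X]_{2j}$, and let $G$ be a polynomial that does not involve the $U_\nu,V_\nu$. If $G+h\Psi_j\sg0$, then $G\sg0$.
\end{itemize}
\end{Lemma}
\begin{proof}
Fix $\nu$ and write $U=U_\nu$, $V=V_\nu$, $a=X_\nu$, $b=X_1^{2j+1}$. Let $\psi=U^2+V^2+(a-bUV)^2$.

(i) We have $\rho^{j+1}(U^2+V^2)\sg(aX_1^jU)^2+(X_1^{j+1}V)^2\sg2abUV$. Hence
$$\rho^{j+1}\psi\sg2abUV+(a-bUV)^2\sg a^2.$$
Now sum over $\nu$.

(ii) We can remove the summands of $\Psi_j$ one at a time. So assume that $G+h\psi\sg0$, where $G$ does not involve $U,V$. This polynomial has degree at most two in each of $U$ and $V$. Thus
$$G+h\psi=|\alpha+\beta U+\gamma V+\delta UV|^2,$$
where $\alpha,\beta,\gamma,\delta$ are vectors of polynomials in the other variables. Comparing coefficients gives
$$|\alpha|^2=G+ha^2,\quad|\beta|^2=|\gamma|^2=h,\quad|\delta|^2=hb^2,\quad\alpha\cdot\delta+\beta\cdot\gamma=-hab.$$
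If $X_1$ divides a sum of squares, it divides each of the squared polynomials. Using this repeatedly, we get $\delta=b\eta$ with $|\eta|^2=h$. Then $\beta\cdot\gamma=-b(\alpha\cdot\eta+ha)$. The entries of $\beta$ and $\gamma$ have degree at most $j$, whereas $b$ has degree $2j+1$. So both sides vanish, and $\alpha\cdot\eta=-ha$. It follows that
$$|\alpha+a\eta|^2=G+ha^2-2ha^2+ha^2=G.\qedhere$$
\end{proof}

\begin{Prop}\label{build}
There is a polynomial $F\in\R[X,Z]$ that encodes the chain and satisfies $F(X,0)=-q$. It has at most $2k^2+2n+3$ auxiliary variables, and its degree is bounded in terms of $r$ alone.
\end{Prop}
\begin{proof}
For $j<r$ let $\Phi_j$ be the polynomial from Lemma \ref{pen} for $K_j$. We use the same auxiliary variables for all the $\Phi_j$. With $C=2\cdot11^r$ put
$$F_j=C(\Phi_j+\Psi_j)\quad(j<r),\qquad F_r=-q.$$
Let $T$ be one more variable, and let $t_j=r-j$. By Hermite interpolation there are $e_0,\ldots,e_r\in\R[T]_{2r+1}$ with $e_j(t_l)=\delta_{jl}$ and $e_j'(t_l)=0$. Then $1-\sum_je_j^2=uw^2$, where $w=\prod_j(T-t_j)$ and $u\in\R[T]$. Define
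$$F=\sum_{j=0}^re_j^2F_j+w^2(u^2+2\rho).$$
Setting $T=t_j$ turns $F$ into $F_j$. In particular $F(X,0)=-q$. The bounds on the degree and on the number of variables are clear.

To prove (E2), let $\ell+hF\sg0$ with $h\in\R[X]_{2i}$, and set $T=t_i$. If $i=r$, we see that $\ell\geq0$ on the unit sphere, and hence on $\B$. If $i<r$, then Lemma \ref{fuse} (ii) gives $\ell+Ch\Phi_i\sg0$. So $\ell\in K_i^\circ$ by Lemma \ref{pen} (ii).

To prove (E1), let $0\neq\ell\in K_i^\circ$. Since $\B\subseteq K_i$, we may assume $\ell=1-a\cdot X$ with $|a|\leq1$. Put $\tau=|X-a|^2$ and
$$h=\tfrac12\quad\text{if }i=0,\qquad h=\tfrac12+(\tau/4)^i\quad\text{if }i\geq1.$$
We have
$$\ell+hF=\sum_{j=0}^re_j^2(\ell+hF_j)+w^2\big(u\ell+h(u^2+2\rho)\big),$$
so it suffices to check that each bracket is a sum of squares. For the last one, use $h\sg\frac12$ and $2\rho\sg\ell^2$. They give $u\ell+h(u^2+2\rho)\sg\frac12(u+\ell)^2$. For the others there are three cases.

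First let $i\leq j<r$. Then $\ell\in K_j^\circ$ and $Ch\sg1$, so $\ell+hF_j\sg\ell+\Phi_j\sg0$.

Next let $j<i$. For $t\geq0$ we have $(3+2t)^{j+1}\leq C(\frac12+(t/4)^i)$, as one checks separately for $t\leq4$ and $t\geq4$. Since $3+2\tau\sg\rho$, this implies $Ch\sg\rho^{j+1}$. By Lemma \ref{fuse} (i) we get $\ell+hF_j\sg\ell+\rho\sg0$.

Finally let $j=r$. We have $\ell-\frac12q=\frac12\tau+\frac12(1-|a|^2)\sg\frac12\tau$, which settles the case $i=0$. For $i\geq1$ we also use $-q\sg\frac12\tau-2$ and obtain
$$\ell-hq\ \sg\ \tfrac12\tau+(\tau/4)^i(\tfrac12\tau-2).$$
The right-hand side is a sum of squares, because $\frac12t+(t/4)^i(\frac12t-2)\geq0$ for all $t\geq0$.
\end{proof}

We come to the main result. It uses Bertini's theorem in the following form \cite[Th\'eor\`eme 6.3]{J}. Let $g_1,\ldots,g_s$ be regular functions on an integral affine complex variety, such that the image of $(g_1,\ldots,g_s)$ has dimension at least two. Then for all $\xi$ in a dense Zariski open subset of $\C^{s+1}$, the subscheme $\xi_0+\sum_i\xi_ig_i=0$ is integral.

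\begin{Thm}\label{chain}
Let $n\geq2$, and let $K_0\supseteq\cdots\supseteq K_r=\B$ be closed projections of spectrahedra in $\R^n$.
\begin{itemize}
\item[(i)] There is a polynomial $g>0$ on $\R^n$ such that $p=(1-|X|^2)g$ has degree $2d$ and
$$\sL(p)_e=\THB(p)_e=\begin{cases}\R^n&\text{for }e<d,\\K_{e-d}&\text{for }d\leq e\leq d+r,\\\B&\text{for }e>d+r.\end{cases}$$
\item[(ii)] There is an irreducible polynomial $p$ of degree $2d$ with
$$\sL(p)_{d+i}=\THB(p)_{d+i}=K_i\qquad\text{for }i=0,\ldots,r,$$
such that $\{p\geq0\}$ is a convex body whose boundary $\{p=0\}$ is smooth with positive curvature, and $\langle p\rangle$ is the vanishing ideal of this boundary.
\item[(iii)] With $d$ as in (ii), there is a set of at most $\binom{n+2d+2r}{n}$ points in $\R^n$ whose vanishing ideal $I$ satisfies $\THB(I)_{d+i}=K_i$ for $i=0,\ldots,r$.
\end{itemize}
If all $K_i$ have lifts of size $k$, then one can achieve $d\leq(k+n)^{c(r)}$ in each part, where $c(r)$ depends only on $r$.
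\end{Thm}
\begin{proof}
Let $F$ be as in Proposition \ref{build}, and fix $D$ with $2D\geq3\deg F+2r$. For the relevant number of auxiliary variables, let $\varphi$ be the substitution from Theorem \ref{kron}. Whenever a polynomial $F'$ of degree at most $3\deg F$ encodes the chain, so does $F'(X,\varphi)$. All polynomials below arise in this way, so the bound on $d$ follows from Theorem \ref{kron} and Proposition \ref{build}.

(i) We claim that $F(X,\epsilon qZ)$ encodes the chain for every $\epsilon>0$. Condition (E1) is clear. For (E2) assume $\ell+hF(X,\epsilon qZ)\sg0$. Replacing $Z$ by $Z/(\epsilon q)$ and clearing denominators gives $q^{2N}(\ell+hF)=\sum_\mu G_\mu^2$, for some $N\geq0$ and polynomials $G_\mu$. If $N>0$, then each $G_\mu$ vanishes whenever $X$ lies on the unit sphere, and so it is divisible by $q$. Cancelling repeatedly, we obtain $\ell+hF\sg0$. This proves the claim.

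So $f=F(X,\epsilon q\varphi)$ encodes the chain. Since $F(X,0)=-q$, we have $f=-qg$ with $g=1+\epsilon R(\epsilon,X)$ for some polynomial $R$. Note that $\varphi$ does not depend on $\epsilon$. For small $\epsilon$ we therefore have $g>0$ on $\B$. Outside $\B$ we have $f>0$ by Lemma \ref{enc}, and hence $g>0$ there as well. Put $p=-f$. The levels $d\leq e\leq d+r$ are given by Lemma \ref{enc}, and the lower levels are trivial. The higher relaxations lie in $\B$ and contain the unit sphere, so they equal $\B$.

(ii) Take two further auxiliary variables $W_1,W_2$ and replace $F$ by $F+W_1^2+W_2^2$. This polynomial still encodes the chain and still satisfies $F(X,0)=-q$. It is irreducible over $\C$, because it is monic and quadratic in $W_1$ and its discriminant is not a square. Denote all its auxiliary variables by $Z_1,\ldots,Z_M$.

For $\epsilon>0$ and $\theta_1,\ldots,\theta_M\in\R[X]_1$, the substitution $Z\mapsto\epsilon Z+\theta$ is a degree preserving automorphism that fixes $X$. Hence
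$$f=F(X,\epsilon\varphi+\theta)$$
encodes the chain. As $\epsilon$ and $\theta$ tend to zero, $f$ tends to $|X|^2-1$ coefficientwise. So if they are small enough, then $f(0)<0$ and the Hessian of $f$ is positive definite on $\B$. Since $f>0$ outside $\B$, the set $\{f\leq0\}$ is then a convex body, and its boundary $\{f=0\}$ is smooth with positive curvature.

For fixed $\epsilon$ we now choose small $\theta_M,\ldots,\theta_1$, in this order, so that the polynomial stays irreducible. Let $H\in\R[X,Z_1,\ldots,Z_m]$ be irreducible over $\C$. The hypersurface $H=0$ has dimension $n+m-1$, and the fibres of the map $(X,Z_m-\epsilon\varphi_m)$ on it have dimension at most $m-1$. So the image has dimension at least $n\geq2$. By Bertini's theorem, $H(X,Z_1,\ldots,Z_{m-1},\epsilon\varphi_m+\theta_m)$ is irreducible over $\C$ for all $\theta_m$ outside a proper algebraic subset of $\C[X]_1$. In particular there are arbitrarily small real choices.

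The resulting $f$ is irreducible and changes sign on $\R^n$. It therefore generates the vanishing ideal of its real zero set \cite[Theorem 4.5.1]{BCR}. Put $p=-f$ and apply Lemma \ref{enc}.

(iii) Let $p$ be as in (ii). The evaluations at its real zeros span a subspace of the dual of $\R[X]_{2d+2r}$. Choose zeros whose evaluations form a basis of this subspace, and let $I$ be their vanishing ideal. Then $I$ and $\langle p\rangle$ have the same elements of degree at most $2d+2r$. So they have the same theta bodies up to level $d+r$.
\end{proof}

The relaxations of any description of $\B$ form a descending chain of closed projections of spectrahedra containing $\B$. So part (i) classifies, up to a shift of the index, all hierarchies for the ball that converge in finitely many steps. Moreover, any finite descending chain of closed projections of spectrahedra with nonempty interior can be brought into the form of the theorem. One just changes coordinates and appends a ball.

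\begin{Ex}
Take $K_0=\cdots=K_{r-1}=[-1,1]^n$. We obtain an inequality defining the ball whose relaxations equal the cube for $r$ consecutive levels and are exact at the next one. Taking half-spaces instead, we see that any numbers $b_0\leq\cdots\leq b_r=-1$ are consecutive Lasserre bounds for the minimum of $X_1$ on the ball, for a suitable defining inequality.
\end{Ex}

\begin{Cor}\label{complexity}
Let $n\geq2$, and let $K\subseteq\R^n$ be a closed projection of a spectrahedron, with semidefinite extension complexity $k$. Let $d$ be the least level at which $K$ is a theta body of some ideal of $\R[X]$. Then
$$k\leq\binom{n+d}{n}+1\qquad\text{and}\qquad d\leq(k+n)^c$$
for an absolute constant $c$. If $K$ has nonempty interior, the same holds when only vanishing ideals of finite subsets of $\R^n$ are admitted.
\end{Cor}
\begin{proof}
The upper bounds for $d$ are Theorem \ref{single} and Theorem \ref{chain} (iii) with $r=1$. Conversely, Gram matrices give a lift of size $\binom{n+d}{n}$ for the cone $\Sigma(d,I)\cap\R[X]_1$. By \eqref{dual}, applied within the span of this cone, its polar has a lift whose size is larger by at most one. The theta body is an affine slice of this polar.
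\end{proof}

\begin{Ex}
Fawzi, Saunderson and Parrilo \cite{FSP} show that the regular $2^m$-gon has a lift of size $2m-1$, although the theta bodies of its vertex set become exact only at level $2^{m-2}$. By Theorem \ref{chain} (iii), the same polygon is a theta body of level $m^{O(1)}$ of a set of only $m^{O(1)}$ points in the plane.
\end{Ex}

\section{Restrictions that remain}\label{obs}
We first note that the assumption $n\geq2$ cannot be dropped.

\begin{Rem}
A half-line is not a theta body of an ideal $I$ in one variable. Indeed, suppose $\sigma+g\in\Sigma(d,I)$ has degree one. If $\sigma$ is constant, then $g\in I$ has degree one, and $\THB(I)_d$ has at most one point. Otherwise $-g$ has even degree at most $2d$ and a positive leading coefficient. Then $b\pm X_1-g\sg0$ for large $b$, and $\THB(I)_d$ is bounded.
\end{Rem}

The proof of Lemma \ref{one} exploits that the substituted polynomial grows slowly along a curve going to infinity. The following result shows that some degeneracy at infinity is unavoidable as soon as $K_0$ has a corner. It is an analogue for sums of squares of the differentiability of convex envelopes, see Kirchheim and Kristensen \cite{KK}.

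\begin{Thm}\label{smooth}
Let $p\in\R[X]$ have degree $2d>0$ and take a positive value. Assume that the leading form of $-p$ is an interior point of the cone of sums of squares of forms of degree $d$. Then $\sL(p)_d$ is a convex body with a unique supporting hyperplane at each boundary point.
\end{Thm}
\begin{proof}
Let $Q\subseteq\R[X]_{2d}$ be the cone of all $\sigma+bp$ with $\sigma\sg0$ and $b\geq0$. It has the same affine linear elements as $\QM(p)_d$. It is closed, since the cone of sums of squares is closed and does not contain $-p$. Let $Q^\vee$ be its dual cone.

Let $L\in Q^\vee$ with $L(1)=0$. If $m$ is a monomial with $L(m^2)=0$, then $L(mg)=0$ for all $g\in\R[X]_d$, by the Cauchy--Schwarz inequality. By induction this applies to all monomials of degree less than $d$, so $L$ vanishes on $\R[X]_{2d-1}$. Thus $L$ is nonpositive on the leading form of $-p$, and our assumption forces $L=0$.

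It follows that $\Lambda=\{L\in Q^\vee\mid L(1)=1\}$ is compact and generates $Q^\vee$. The image of $\Lambda$ under $L\mapsto(L(X_1),\ldots,L(X_n))$ is compact and convex, and its polar is $Q\cap\R[X]_1$. So this image is $\sL(p)_d$. It contains the nonempty open set $\{p>0\}$.

Now fix a boundary point $x$ and some $L\in\Lambda$ mapping to $x$. Let $\ell$ be affine linear and nonnegative on $\sL(p)_d$, with $\ell(x)=0$. Then $\ell=\sum_\mu g_\mu^2+bp$ with $b\geq0$, and $L(\ell)=0$ implies $L(g_\mu^2)=0$ for all $\mu$. Hence $L(g_\mu\partial_jg_\mu)=0$. Differentiating the representation of $\ell$ and applying $L$ gives $\partial_j\ell=bL(\partial_jp)$ for all $j$. So the gradient of $\ell$ is a multiple of a vector that does not depend on $\ell$.
\end{proof}

In particular, if $K_0$ is a polytope, then no polynomial as in Theorem \ref{chain} (i) or (ii) has a leading form of this kind. We do not know whether arbitrary sets can still be prescribed at the higher levels when the leading form is nondegenerate, or when a redundant ball constraint is added to the description.

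\end{document}
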